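# Entropy Convergence of Maximum Entropy Approximations via Fractional Moments: A Müntz Criterion, Rates and Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Novi Inverardi and Tagliani gave a theorem of convergence in entropy, without a rate, for maximum entropy (MaxEnt) approximations based on fractional moments of a random variable $X$ with values in $[0,1]$ or $[0,\infty)$. We give a necessary and sufficient condition on the exponents for convergence to hold for every density having these moments. For every density of finite entropy we bound the residual entropy in terms of an explicit sum $N$ over the exponents and a modulus of the density. Suppose that $\ln X$ has bounded second moment and Fisher information. On the half-line, with the highest exponent fixed and its moment bounded, the worst-case residual has exact order $(\ln N)^{-2}$. On $[0,1]$, for bounded exponents, it is $N^{-2/3}$ up to a factor $(\ln N)^{1/3}$. Finally, for densities $x^a(1-x)^be^{\psi(x)}$ with $a,b>-1$, $b\neq0$ and $\psi$ analytic on $[0,1]$, the best choice of $n$ unrestricted positive exponents leaves the residual $\exp\{-2\pi\sqrt{(b+1)n}+O(\ln n)\}$.

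**Keywords:** entropy; convergence in entropy; fractional moments; Blaschke products; rate of convergence

**MSC:** 62E17; 44A60; 41A25; 94A17

## 1. Introduction

A distribution is often known only through finitely many expectations, and one of the many densities compatible with them has to be singled out. Jaynes' principle [2] selects the one with the largest entropy $h_g=-\int g\ln g$. Let $X$ have density $f$ on $\mathcal U=[0,1]$ or $\mathcal U=[0,\infty)$, and let the data be the fractional moments $\mathbb E X^{\alpha_j}$, $j=1,\dots,n$. The MaxEnt approximation is the density

$$f_n(x)=\exp\Big\{-\lambda_0-\sum_{j=1}^n\lambda_jx^{\alpha_j}\Big\}\tag{1}$$

having these moments, when there is one. The residual entropy $h_{f_n}-h_f$ equals the Kullback–Leibler divergence $D(f\|f_n)$.

The main result of Novi Inverardi and Tagliani ([1], Theorem 6) states that $h_{f_n}\to h_f$ when the moment sequence characterizes the distribution. They use it to support the rule, proposed in [3], of choosing the exponents that minimize $h_{f_n}$. Three questions remain:

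1. Which sequences of exponents guarantee convergence, whatever $f$ may be?
2. How fast is the convergence?
3. How much is gained by optimizing the exponents?

This paper answers the first question for arbitrary positive exponents. For the second it gives a bound for every density of finite entropy, and shows that the bound is sharp on a Fisher information class (on $[0,1]$, for bounded exponents and up to a logarithmic factor). The third is settled for that class on the half-line and for beta-type densities on $[0,1]$.

Section 2 fixes the setting and discusses earlier work, and Section 3 collects the tools. The main result is proved in Section 4.2. Section 5 deals with the choice of the exponents and of their number.

## 2. The Role of the Exponents in the MaxEnt Setup

Write $m_g(z)=\int_{\mathcal U}x^zg(x)\,dx$. For a finite nonempty set $\Lambda\subset(0,\infty)$ on which $m_f$ is finite, let $\mathcal C(f,\Lambda)$ be the set of densities $g$ on $\mathcal U$ with $m_g=m_f$ on $\Lambda$. Put

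$$H(f,\Lambda)=\sup_{g\in\mathcal C(f,\Lambda)}h_g,\qquad R(f,\Lambda)=H(f,\Lambda)-h_f,\tag{2}$$

the latter for finite $h_f$. If the density (1) exists, then $H=h_{f_n}$. If it does not, the supremum is the value used in [1] in its place. Thus no existence assumption is needed below.

Qualitative convergence has been studied at length. Borwein and Lewis [4] treated general moment problems. Gzyl [5] proved entropy convergence on $[0,1]$, for finite $h_f$, under Lin's condition $\alpha_j\to0$, $\sum\alpha_j=\infty$ [6]. Integer moments on unbounded supports are considered in [7,8]. Rates are known for polynomial, spline and trigonometric constraints on a compact interval when $\ln f$ is smooth and bounded [9]. I know of no earlier sharp rates for the residual entropy with fractional moments.

Several ideas used here come from approximation theory.

- Blaschke products are the classical tool for the Müntz theorem [10] and for Newman's quantitative form of it [11].
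- A logarithmic rate occurs in polynomial approximation with weight $e^{-|y|}$ [12]. Bizeul and Klartag [13] study it by complex analysis in a strip.
- Section 5 uses the averaging argument of Newman [14], a theorem of Ganelius [15,16], and squared Blaschke products as in optimal quadrature [17]. It also uses the rational Gauss quadrature behind multipoint Padé approximation [18].
- Root-exponential rates for the uniform approximation of powers by exponential sums appear in [19] and in ([20], Theorem 3.2).

Those results concern errors in norm, whereas (2) is nonlinear in $f$, and $\ln f$ may be unbounded or equal to $-\infty$ on an interval.

Throughout, $c,C$ are positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

## 3. A Reminder about Blaschke Products

We take the two supports in turn.

**1.** $\mathcal U=[0,\infty)$. Fix $A>0$ and put

$$N(\Lambda)=\sum_{\alpha\in\Lambda,\ \alpha<A}\sin\frac{\pi\alpha}{A},\qquad w(\xi)=e^{-\pi|\xi|/A}.$$

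For $0<\alpha<A$, the function $b_\alpha(z)=\sin\frac{\pi(z-\alpha)}{2A}\big/\sin\frac{\pi(z+\alpha)}{2A}$ maps the strip $0<\operatorname{Re}z<A$ conformally onto the unit disc. Away from its poles, which are real,

$$|b_\alpha(\sigma+i\xi)|^2=1-\frac{2\sin(\pi\sigma/A)\sin(\pi\alpha/A)}{\cosh(\pi\xi/A)-\cos(\pi(\sigma+\alpha)/A)}.\tag{3}$$

Let $B$ be the product of the $b_\alpha$ over $\alpha\in\Lambda$, $\alpha<A$.

**2.** $\mathcal U=[0,1]$. Here we set $A=1$ and

$$N(\Lambda)=\sum_{\alpha\in\Lambda}\frac{\alpha}{1+\alpha^2},\qquad w(\xi)=\frac1{1+\xi^2}.$$

The strip is replaced by the right half-plane, and $B$ is the product over all $\alpha\in\Lambda$ of $b_\alpha(z)=(z-\alpha)/(z+\alpha)$. We have

$$|b_\alpha(z)|^2=1-\frac{4\alpha\operatorname{Re}z}{|z+\alpha|^2}.\tag{4}$$

**Lemma 1.** *Let $M\ge1$, $m_f(A)\le M$ and $g\in\mathcal C(f,\Lambda)$. On the half-line assume $A\in\Lambda$. Then, for $0<\sigma\le A/2$ and real $\xi$,*

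$$|(m_g-m_f)(\sigma+i\xi)|\le2M\exp\{-\sigma N(\Lambda)w(\xi)/A\}.$$

**Proof.** The function $m_g-m_f$ is analytic and bounded by $2M$ in the strip or half-plane, and it vanishes at the zeros of $B$. By Schwarz's lemma it is bounded by $2M|B|$. Now apply $1-s\le e^{-s}$ to (3) or (4). In (3) use $\sin(\pi\sigma/A)\ge2\sigma/A$ and $1+\cosh s\le2e^{|s|}$. In (4) use $|z+\alpha|^2\le2(1+\alpha^2)(1+\xi^2)$. □

The next two results are needed only in Section 5. For $0<\vartheta\le1/2$ let $\Sigma_\vartheta=\{z\ne0:|\arg z|\le\pi/2+\vartheta\}$. On this sector $|z+s|\ge(|z|+s)/2$ for $s>0$. Also, each factor (4) is at most $(1+\vartheta)/(1-\vartheta)$ there, so a half-plane product $B$ of degree at most $1/\vartheta$ satisfies $|B|\le e^2$ on $\Sigma_\vartheta$. We use the standard sectorial inversion formula in the following form.

**Lemma 2.** *Let $G$ be analytic near $\Sigma_\vartheta$ and $O(|z|^{-\epsilon})$ on it, for some $\epsilon>0$. Then $G$ is the Laplace transform of a continuous function $\kappa$ on $(0,\infty)$. If $\beta$ is real and $|G(z)|\le E|z|^{-\beta}$ on $\Sigma_\vartheta$, then $|\kappa(t)|\le C_\beta E\,\vartheta^{-1-|\beta|}t^{\beta-1}$.*

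**Proof.** Put $\kappa(t)=\frac1{2\pi i}\int e^{zt}G(z)\,dz$ along the boundary of $\Sigma_\vartheta\cap\{|z|\ge\delta\}$, oriented upwards. This does not depend on $\delta>0$. Fubini's theorem and Cauchy's formula show that the transform of $\kappa$ is $G$. For the bound take $\delta=1/t$. The arc contributes at most $CEt^{\beta-1}$, and the rays at most $Et^{\beta-1}\int_0^\infty e^{-s\sin\vartheta}s^{|\beta|}ds$. □

**Theorem 1** (Ganelius [15]; see [16], Theorem 4.2)**.** *For $\gamma>0$ and all large $\nu$ there are positive $a_1,\dots,a_\nu$ such that*

$$\max_{0\le s\le1}s^\gamma\prod_{k=1}^\nu\Big|\frac{s-a_k}{s+a_k}\Big|\le C_\gamma e^{-\pi\sqrt{\gamma\nu}}.$$

## 4. Residual Entropy of the MaxEnt Solution

### 4.1. Elementary Bounds

We repeatedly use

$$-s\ln s\le-s\ln r+r-s\qquad(s\ge0,\ r>0).\tag{5}$$

Take $r=\min(x^{-1/2},x^{-2})$. If $m_g(A)<\infty$, it follows that $h_g$ is well defined in $[-\infty,\infty)$ and that

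$$\mathbb E_g|\ln X|\le5m_g(A)/A+4-2h_g.\tag{6}$$

Hence, if $h_g$ is finite and $q$ is the corresponding density of $Y=\ln X$, then $h_g=h_q+\mathbb E_gY$.

Relative entropy is lower semicontinuous under weak convergence ([21], Lemma 1.4.3). Applied with a reference density proportional to an integrable function $e^{-V}$, $V\ge0$, this gives

$$g_k\to g\text{ weakly},\quad\int Vg_k\to\int Vg<\infty\quad\Longrightarrow\quad\limsup h_{g_k}\le h_g.\tag{7}$$

**Lemma 3.** *Let $h_f$ be finite.*

*(i) If $f>0$ a.e., $\Phi$ is a linear combination of $1$ and the $x^\alpha$, $\alpha\in\Lambda$, and $u=\Phi-\ln f$, then $R(f,\Lambda)\le\int f(e^u-1-u)$.*

*(ii) If $v$ is complex-valued, $|v|\le1$ and $\int fv\,x^\alpha dx=0$ for $\alpha\in\Lambda\cup\{0\}$, then for $0\le\theta\le1$*

$$R(f,\Lambda)\ge\theta\Big|\int fv\ln f\Big|-\theta^2\int f|v|^2.$$

**Proof.** For (i), apply (5) with $s=g\in\mathcal C(f,\Lambda)$ and $r=e^\Phi$. For (ii), multiply $v$ by a unimodular constant so that $\int fv\ln f\le0$. Then take $g=f(1+\theta\operatorname{Re}v)$ and use $(1+s)\ln(1+s)\le s+s^2$. □

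### 4.2. Entropy Convergence and Its Rate

Let $p$ be the density of $Y=\ln X$ under $f$. For $T\ge1$ let $Z_T$ have the Jackson-type density

$$k_T(y)=c_T\,T\Big(\frac{\sin(Ty/8)}{Ty/8}\Big)^8e^{-y^2}.$$

Then $c_T\asymp1$, $k_T\le CT$ and $\mathbb E|TZ_T|^6\le C$. The roughness and the tails of $p$ are measured by a sum of three nonnegative terms,

$$\omega_f(T)=\big[h_{p*k_T}-h_p\big]+\big[T^2(m_f(T^{-2})-1)-\mathbb EY\big]+\mathbb P\{8A|Y|>T\sqrt{\ln T}\}\ln T.$$

For $M\ge1$ let $\mathcal F_M$ be the class of densities on $\mathcal U$ such that $\sqrt p\in H^1(\mathbb R)$ and

$$m_f(A)\le M,\qquad\mathbb EY^2\le M,\qquad4\int_{\mathbb R}\big((\sqrt p)'\big)^2\le M.$$

The last quantity is the Fisher information of $Y$. Densities in this class may vanish on intervals, and on $[0,1]$ they vanish at $x=1$.

**Theorem 2** (Main result)**.**

*(a) Criterion. Let $\alpha_1,\alpha_2,\dots$ be distinct positive numbers and $\Lambda_n=\{\alpha_1,\dots,\alpha_n\}$. Then $H(f,\Lambda_n)\to h_f$ for every density $f$ on $\mathcal U$ having these moments, with $h_f$ finite or $-\infty$, if and only if*

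$$\begin{aligned}&\sum_{j:\ \alpha_j<\alpha_k}\alpha_j(\alpha_k-\alpha_j)=\infty\ \text{ for some }k&&(\mathcal U=[0,\infty)),\\&\sum_j\frac{\alpha_j}{1+\alpha_j^2}=\infty&&(\mathcal U=[0,1]).\end{aligned}\tag{8}$$

*When (8) fails, there is a counterexample of finite entropy.*

*(b) Rate. Let $M\ge1$, $m_f(A)\le M$ and $h_f\ge-M$. On the half-line assume $A\in\Lambda$. Let $N=N(\Lambda)\ge N_0(A)$, and let $T>1$ solve $Nw(2T)=T\sqrt{\ln T}$. Then*

$$R(f,\Lambda)\le C\big(\omega_f(T)+T^{-2}\big),\tag{9}$$

*with $C=C(A,M)$, and $\omega_f(T)\to0$ as $T\to\infty$. For the same $\Lambda$ and every $f\in\mathcal F_M$,*

$$R(f,\Lambda)\le\begin{cases}C(\ln N)^{-2},&\mathcal U=[0,\infty),\\ CN^{-2/3}(\ln N)^{1/3},&\mathcal U=[0,1].\end{cases}\tag{10}$$

*(c) Sharpness. Let $\alpha_{\max}=A$ on the half-line, and let $\alpha_{\max}>0$ be arbitrary on $[0,1]$. There are $M_0,N_0,c>0$, depending only on $\alpha_{\max}$, with the following property. For each $N\ge N_0$ there is one $f\in\mathcal F_{M_0}$ such that every finite nonempty $\Lambda\subset(0,\alpha_{\max}]$ with $N(\Lambda)\le N$ satisfies*

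$$R(f,\Lambda)\ge\begin{cases}c(\ln N)^{-2},&\mathcal U=[0,\infty),\\ cN^{-2/3},&\mathcal U=[0,1].\end{cases}$$

**Proof.** We prove (b), then (c) for each support, and finally (a).

**Step 1. Inequality (9).** Put $L=T\sqrt{\ln T}$. We choose $N_0$ so that $T\le L\le T^2$ and $T^{-2}\le A/2$. It suffices to consider $g\in\mathcal C(f,\Lambda)$ with $h_g\ge h_f$. Then $\mathbb E_g|Y|\le C$ by (6). Let $q$ be the density of $Y$ under $g$, and put $\bar p=p*k_T$, $\bar q=q*k_T$. Concavity gives $h_q\le h_{\bar q}$, so

$$h_g-h_f\le(h_{\bar q}-h_{\bar p})+(h_{\bar p}-h_p)+(\mathbb E_gY-\mathbb EY).\tag{11}$$

We have $N/T^2=L/(T^2w(2T))\ge cL$. Since $\ln x\le(x^\sigma-1)/\sigma$, Lemma 1 at $\sigma=T^{-2}$, $\xi=0$ gives

$$\mathbb E_gY\le T^2(m_f(T^{-2})-1)+CT^2e^{-cL}.$$

Thus the last two terms of (11) total at most $\omega_f(T)+CT^{-2}$.

For the first term, observe that the eighth power in $k_T$ is an average of exponentials $e^{i\tau y}$ with $|\tau|\le T$. Therefore

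$$\Big|\int e^{(A/2+i\xi)y}k_T(y)\,dy\Big|\le CTe^{-(|\xi|-T)_+^2/4}.$$

On the line $\operatorname{Re}z=A/2$ we have $|m_g-m_f|\le2M$, and Lemma 1 improves this to $2Me^{-L/2}$ for $|\xi|\le2T$. Fourier inversion yields

$$|\bar q-\bar p|(y)\,e^{Ay/2}\le CT^2e^{-L/2}+CTe^{-T^2/4}\le CT^2e^{-L/4}.$$

On $I=[-L/(4A),L/(4A)]$ it follows that $|\bar q-\bar p|\le CT^2e^{-L/8}\le CT^{-12}$.

Let $\phi(s)=-s\ln s$. Both smoothed densities take values in $[0,CT]$. On that interval $|\phi(s)-\phi(s')|\le CT|s-s'|^{1/2}$, by the Cauchy–Schwarz inequality applied to $\phi'$. Hence

$$\int_I\big(\phi(\bar q)-\phi(\bar p)\big)\le CT^{-3}.$$

Outside $I$, the density $\bar p$ has mass at most $\delta=\mathbb P\{8A|Y|>L\}+CT^{-10}$. After enlarging $C$, so does $\bar q$, because both have total mass one. Then $-\int_{I^c}\phi(\bar p)\le\delta\ln(CT)$. Moreover, (5) with $r=T^{-4}e^{-|y|/T^2}$ gives

$$\int_{I^c}\phi(\bar q)\le4\delta\ln T+T^{-2}\int|y|\bar q+2T^{-2}.$$

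So $h_{\bar q}-h_{\bar p}\le C(\omega_f(T)+T^{-2})$, which proves (9).

**Step 2. The modulus.** By (6), $\mathbb E|Y|<\infty$. The three terms of $\omega_f(T)$ tend to zero by (7) with $V=|y|$, by monotone convergence, and by Markov's inequality, respectively.

Now let $f\in\mathcal F_M$. Then $p\le\sqrt M$ and $\mathbb EY\ge-\sqrt M$, so $h_f\ge-2M$ and (9) applies. We show that $\omega_f(T)\le CT^{-2}$. For the third term this is Chebyshev's inequality. By Taylor's formula, the second term is at most $T^{-2}\mathbb E[Y^2(1+e^{AY/2})]\le CT^{-2}$.

For the first term we use a variant of Rothaus' centering inequality [22]. Let $U\ge0$ be a random variable and $\operatorname{Ent}(U^2)=\mathbb E[U^2\ln(U^2/\mathbb EU^2)]$. Jensen's inequality gives

$$\operatorname{Ent}(U^2)\le2\|U\|_2^2\ln\frac{\|U\|_4^2}{\|U\|_2^2}\le2\big(\|U\|_4^2-\|U\|_2^2\big).$$

With $\mu=\mathbb EU$ and $s=\|U-\mu\|_4$, we have $\mathbb EU^4\le\mu^4+6\mu^2s^2+4\mu s^3+s^4\le(\mu^2+4s^2)^2$. Hence $\operatorname{Ent}(U^2)\le8s^2\le32\|U-u_0\|_4^2$ for any constant $u_0$.

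Apply this to $U=u(y-Z_T)$ and $u_0=u(y)$, where $u=\sqrt p$. By the Cauchy–Schwarz inequality,

$$|u(y-z)-u(y)|^2\le|z|(1+T^2z^2)\int\frac{u'(y-s)^2}{1+T^2s^2}\,ds.$$

Since $\mathbb E|TZ_T|^6\le C$, we obtain

$$h_{\bar p}-h_p=\int\operatorname{Ent}\big(p(y-Z_T)\big)\,dy\le\frac CT\iint\frac{u'(y-s)^2}{1+T^2s^2}\,ds\,dy\le\frac{CM}{T^2}.$$

Finally, $T\asymp\ln N$ on the half-line and $T\asymp N^{1/3}(\ln N)^{-1/6}$ on $[0,1]$. This proves (10).

**Step 3. Part (c) for $X\in[0,\infty)$.** Put $T=(A/\pi)\ln N$, and define $f$ through

$$p(y)\propto p_0(y)\,e^{T^{-1}\cos Ty},\qquad p_0(y)=(1+y^2)^{-2}(1+e^{Ay})^{-1}.\tag{12}$$

Then $p\asymp p_0$ and $|(\ln p)'|\le C$, so $f\in\mathcal F_{M_0}$. Given $\Lambda$, let

$$G(z)=B(z)\Big(\frac{z(A-z)}{T^2}\Big)^{10}e^{(z-iT)^2},\qquad\kappa_j(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\frac{G(z)}{z^j}e^{-zy}dz,$$

for $j=0,1,2$. The integrals do not depend on $\sigma\in[0,A]$, and $\kappa_{j+1}'=-\kappa_j$. We claim that

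$$|\kappa_j|\le CT^{-j}p_0.\tag{13}$$

Let $\sigma\in\{0,A\}$ and $\xi\ne0$. Consider the disc with centre $\sigma+i\xi$ and radius $r=\frac12\min(\xi^2,1)e^{-\pi|\xi-T|/A}$. On it,

$$|\sin(\pi\operatorname{Re}z/A)|\le Cr,\qquad\cosh(\pi\operatorname{Im}z/A)-1\ge c\min(\xi^2,1)e^{\pi|\xi|/A}.$$

By (3) and $N(\Lambda)\le e^{\pi T/A}$, we get $\ln|B|\le Ce^{\pi(T-|\xi-T|-|\xi|)/A}\le C$ on the disc. Thus, on the disc,

$$|G(z)z^{-j}|\le CT^{-20}|\xi|^{10-j}(1+|\xi|)^{10}e^{-(\xi-T)^2/2}.$$

By Cauchy's estimates, the derivatives of $G(z)z^{-j}$ of orders $0,\dots,4$ at the centre are at most $CT^{-20}(1+|\xi|)^{20-j}e^{-(\xi-T)^2/4}$. Their integrals in $\xi$ are $O(T^{-j})$. Four integrations by parts give $|\kappa_j(y)|\le CT^{-j}e^{-\sigma y}(1+y^4)^{-1}$ for both values of $\sigma$, and (13) follows.

By Fourier inversion, $\int\kappa_0e^{zy}dy=G(z)$ in the closed strip. This vanishes on $\Lambda\cup\{0\}$. Now

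$$\ln f(e^y)=\text{const}+\ln p_0(y)-y+T^{-1}\cos Ty,$$

and $(\ln p_0)''$ is bounded. Integrating by parts twice in all terms but the last,

$$\int\kappa_0(y)\ln f(e^y)\,dy=\int\kappa_2(\ln p_0)''+\frac{G(iT)+G(-iT)}{2T}.$$

The first term is $O(T^{-2})$, while $|G(iT)|\ge1$ and $|G(-iT)|\le Ce^{-4T^2}$. So the left side has modulus at least $1/(4T)$ for large $T$. Lemma 3(ii), with $v(e^y)=c\kappa_0(y)/p(y)$ and $\theta$ a small multiple of $1/T$, gives $R(f,\Lambda)\ge cT^{-2}$.

**Step 4. Part (c) for $X\in[0,1]$.** For every large $T$ we construct $f\in\mathcal F_{M_0}$ such that

$$\sum_{\alpha\in\Lambda}\frac{\alpha}{\alpha^2+T^2}\le T\quad\Longrightarrow\quad R(f,\Lambda)\ge cT^{-2},\tag{14}$$

with absolute constants. The choice $T^3=(1+\alpha_{\max}^2)N$ then proves (c).

Let $\rho(s)=s^2(1+s)^{-6}$ for $s>0$, and $\rho(s)=0$ otherwise. Give $t=-\ln X$ the density

$$\tilde p(t)\propto\sin^2(\pi t)\,\mathbb 1_{[0,1]}(t)+T^{-3}\rho\Big(\frac{t-1}T\Big)e^{\cos T(t-1)}.$$

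The second piece has mass of order $T^{-2}$. Its contributions to the second moment and to the Fisher information are bounded, since $\int s^2\rho$ and $\int\rho'^2/\rho$ are finite. Thus $f\in\mathcal F_{M_0}$. Put

$$G(z)=B(z)\Big(\frac z{z+T}\Big)^{10}\big(1+T(z-iT)\big)^{-10},\qquad\kappa_j(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\frac{G(z)}{z^j}e^{zs}dz,$$

for $j=0,1$ and any $\sigma\ge0$. These functions vanish for $s\le0$, $\kappa_1'=\kappa_0$, and the Laplace transform of $\kappa_0$ is $G$.

For $\xi\ne0$ consider the disc with centre $i\xi$ and radius $r=\min(1,\xi^2/T^2)/(2T)$. By (4) and the hypothesis in (14), on this disc

$$\ln|B|\le8r\sum_{\alpha\in\Lambda}\frac{\alpha}{\alpha^2+\xi^2}\le4.$$

Therefore $|G(z)z^{-j}|\le CT^{-j}\min(1,|\xi|/T)^9(1+T|\xi-T|)^{-10}$ there. For $k\le4$, the $k$-th derivative at $i\xi$ is then at most $CT^{k-j}(1+T|\xi-T|)^{-10}$. Integration by parts gives $|\kappa_j(s)|\le CT^{-j-1}(T/s)^4$. On the other hand, the line $\sigma=1/s$ gives $|\kappa_j(s)|\le CT^{-j-1}(s/T)^9$. Together,

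$$|\kappa_j(s)|\le CT^{-j-1}\rho(s/T).\tag{15}$$

For $t=1+s>1$ we have $\ln f(e^{-t})=\text{const}+s+\ln\rho(s/T)+\cos Ts$. By one integration by parts and (15), the integral of $\kappa_0$ against the first three terms is $O(1/T)$. The last term gives $(G(iT)+G(-iT))/2$, where $|G(iT)|=2^{-5}$ and $|G(-iT)|\le T^{-20}$.

Take $v(e^{-t})=cT^{-2}\kappa_0(t-1)/\tilde p(t)$ for $t>1$, and $v=0$ elsewhere. It satisfies the hypotheses of Lemma 3(ii), with $|\int fv\ln f|\ge cT^{-2}$ and $\int f|v|^2\le CT^{-2}$. A small constant $\theta$ proves (14).

**Step 5. Sufficiency in (a).** Condition (8) says that $N(\Lambda_n)\to\infty$, with $A=\alpha_k$ on the half-line. The sequence $H(f,\Lambda_n)$ is nonincreasing and at least $h_f$, so we may assume that its limit is finite. Choose $g_n\in\mathcal C(f,\Lambda_n)$ with $h_{g_n}\ge H(f,\Lambda_n)-1/n$.

The numbers $m_{g_n}(A)$ are bounded, so the $g_n$ are tight and $x^{A/2}$ is uniformly integrable. By Lemma 1, every weak limit has Mellin transform $m_f$ on $0<\operatorname{Re}z\le A/2$, and therefore has density $f$. Now (7) with $V=x^{A/2}$ gives $\lim H(f,\Lambda_n)\le h_f$.

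**Step 6. Necessity in (a).** Suppose that (8) fails. On $[0,1]$, the hypothesis of (14) holds for all $\Lambda_n$ with one large $T$, so there is a counterexample. On the half-line, if there is a largest exponent, take it as $A$. Then $N(\Lambda_n)$ is bounded, and (c) gives a counterexample.

It remains to treat the half-line with no largest exponent. The failure of (8) then implies that $\sum_{\alpha_j\le\alpha_1}\alpha_j<\infty$, and that each interval $(\alpha_1,\alpha_k]$ contains finitely many exponents. List the exponents above $\alpha_1$ as $\beta_1<\beta_2<\cdots$.

Apply Step 4 to the sets $\Lambda_n\cap(0,\alpha_1]$ with one large $T$. By (15), the functions $\kappa_0(s)/\rho(s/T)$ have a weak-* limit point in $L^\infty$. It is nonzero, because $|G(iT)|=2^{-5}$ for every $n$. Take its real or imaginary part, multiply by $\rho(s/T)$ and put $y=-s$. We obtain a bounded real function $\kappa\ne0$, supported in $y\le0$, such that $\int(1+|y|)|\kappa|<\infty$ and $\int\kappa e^{\alpha y}dy=0$ for $\alpha=0$ and for all exponents $\alpha\le\alpha_1$.

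Let $\tau$ be the infinite convolution of the signed measures $\delta_0-e^{-j\beta_j}\delta_j$, $j\ge1$. For $0\le\beta<\sup_j\beta_j$,

$$\int e^{\beta y}d|\tau|\le\prod_j\big(1+e^{-j(\beta_j-\beta)}\big)<\infty.$$

Its transform $\prod_j(1-e^{j(z-\beta_j)})$ vanishes at every $\beta_j$ and nowhere on the imaginary axis. Hence $\kappa*\tau$ is nonzero, bounded and integrable against $1+|y|$ and every $e^{\alpha_jy}$. It annihilates $1$ and every $e^{\alpha_jy}$.

The normalized positive and negative parts of $\kappa*\tau$, taken as densities of $\ln X$, define densities $f^\pm$ carried by disjoint sets. They have finite entropies and the same prescribed moments. Their average has entropy $\frac12(h_{f^+}+h_{f^-})+\ln2$. So one of them has residual at least $\ln2$ for every $n$. □

**Remark 1.** Condition (8) holds under Lin's condition on $[0,1]$. It also holds, on both supports, whenever the exponents accumulate at a positive point lying below one of them. Distinct and bounded exponents are not enough, as $\alpha_j=2^{-j}$ shows. The boundedness assumption in ([1], Theorem 1) must therefore be supplemented by a condition on how the exponents accumulate.

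**Remark 2.** A particular $f$ may be determined by its moments although (8) fails. If $\mathcal U=[0,1]$, or if there is no largest exponent, every weak limit in Step 5 has all the prescribed moments. The same step, with $V=x^{\alpha_1}$, then recovers the conclusion of [1] for such an $f$. I claim no rate in this situation, and I do not treat the remaining case of a largest exponent on the half-line with (8) false.

### 4.3. Further Convergence Modes

When $f_n$ exists and $h_f$ is finite, Pinsker's inequality gives $\|f_n-f\|_1\le\sqrt{2R(f,\Lambda_n)}$. The upper bounds above thus control distribution functions and expectations of bounded functions. For $f\in\mathcal F_M$, under the assumptions of (10), the $L^1$ error is $O(1/\ln N)$ on the half-line and $O(N^{-1/3}(\ln N)^{1/6})$ on $[0,1]$.

## 5. Optimal Choice and Number of the Exponents

Let $R_n^*(f)$ be the infimum of $R(f,\Lambda)$ over all sets of at most $n$ positive exponents whose moments are finite. This is the residual sought by the selection rule of [1,3] when no upper limit is imposed on the exponents. The exponents may depend on $f$.

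### 5.1. The Choice of the Exponents for $X\in[0,\infty)$

**Corollary 1.** *On the half-line, for fixed $A$ and $M\ge M_0(A)$,*

$$\sup_{f\in\mathcal F_M}R_n^*(f)\asymp(\ln n)^{-2}\qquad(n\to\infty),$$

*and the exponents $jA/n$, $j=1,\dots,n$, attain this order.*

**Proof.** These exponents have $N\asymp n$, so (10) gives the upper bound. The density (12), with $N=n$, has no finite moment of order above $A$. Every admissible set of at most $n$ exponents therefore lies in $(0,A]$ and has $N(\Lambda)\le n$, so Theorem 2(c) applies. □

Thus optimization does not improve the worst-case order on this class.

### 5.2. The Choice of the Exponents for $X\in[0,1]$

For beta-type densities the gain is large.

**Theorem 3.** *Let $f(x)=x^a(1-x)^be^{\psi(x)}$ be a density on $[0,1]$, with $a,b>-1$, $b\ne0$ and $\psi$ real and analytic near $[0,1]$. There is $C=C(f)$ such that, for all large $n$,*

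$$R_n^*(f)\le n^Ce^{-2\pi\sqrt{(b+1)n}},\tag{16}$$

*and every set $\Lambda$ of at most $n$ positive exponents satisfies*

$$R(f,\Lambda)\ge n^{-C}\max\Big\{e^{-2\pi\sqrt{(b+1)n}},\ (1+\max\Lambda)^{-(b+1)}\Big\}.\tag{17}$$

*In particular, $\ln R_n^*(f)=-2\pi\sqrt{(b+1)n}+O(\ln n)$.*

**Proof.** Put $\gamma=(b+1)/2$ and $x=e^{-t}$. The density of $t$ satisfies $\tilde p(t)\asymp e^{-(a+1)t}\min(t,1)^b$. Consequently, for $K\ge2$,

$$\int_0^\infty\tilde p(t)\min\{1,(Kt)^{-2\gamma}\}\,dt\le CK^{-2\gamma}\ln K.\tag{18}$$

Analytic functions are approximated by polynomials at a geometric rate. So there is a real polynomial $\psi_m$ of degree at most $m=\lceil C_0\sqrt n\rceil$ with $|\psi-\psi_m|\le e^{-2\pi\sqrt{2\gamma n}}$ on $[0,1]$.

**1. Upper bound.** Let $l=\lfloor\gamma\rfloor$ and $\nu=2(n-m)-l-3$. Let $B(z)=\prod_k(z-\beta_k)/(z+\beta_k)$, where $\beta_k=1/a_k$ and the $a_k$ come from Theorem 1. Then

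$$|B(s)|\le Ce^{-\pi\sqrt{\gamma\nu}}s^\gamma\qquad(s\ge1).$$

Put

$$K=\Big\lfloor\big(n^{-\gamma-3}e^{\pi\sqrt{\gamma\nu}}\big)^{1/\gamma}\Big\rfloor,\qquad\mu=\sum_{k=1}^K\frac{\delta_k}k,\qquad\Pi(s)=s^l\prod_k(s+\beta_k).$$

Take the Gauss quadrature with $n-m-1<K$ nodes for the positive measure $\mu/\Pi$, and multiply it by $\Pi$. This gives a positive measure $\mu'$ with $n-m-1$ atoms in $[1,K]$ such that $\tau=\mu-\mu'$ annihilates $Q/\Pi$ for every polynomial $Q$ of degree at most $\nu+l$. In particular $\mu$ and $\mu'$ have equal mass, and $\|\tau\|\le2(1+\ln K)\le C\sqrt n$.

Since $B(z)B(-z)=1$, the function

$$s\longmapsto\frac{1-B(z)B(s)(-z/s)^l}{z+s}$$

has the form $Q/\Pi$. Therefore

$$\int\frac{d\tau(s)}{z+s}=B(z)(-z)^l\int\frac{B(s)}{s^l(z+s)}\,d\tau(s).$$

On $\Sigma_{1/\nu}$ we have $|B(z)|\le e^2$ and $|z+s|\ge\frac12|z|^{1+l-\gamma}s^{\gamma-l}$. So the right side is at most $C\sqrt n\,e^{-\pi\sqrt{\gamma\nu}}|z|^{\gamma-1}$ in modulus. The left side is the Laplace transform of $\int e^{-st}d\tau(s)$. By Lemma 2,

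$$\Big|\int e^{-st}d\tau(s)\Big|\le Cn^{\gamma+3}e^{-\pi\sqrt{\gamma\nu}}t^{-\gamma}\le C(Kt)^{-\gamma}.$$

Also $\sum_{k>K}e^{-kt}/k\le C\sum_{k>K}(kt)^{-\gamma}/k\le C(Kt)^{-\gamma}$. Hence $S(t)=\int e^{-st}d\mu'(s)$ satisfies

$$|S(t)+\ln(1-e^{-t})|\le C(Kt)^{-\gamma}.$$

For $t\le1/K$, monotonicity gives $S(1/K)\le S(t)\le S(0)\le1+\ln K$. So $S(t)=\ln K+O(1)$ there.

Let $\Phi=a\ln x-bS+\psi_m$ and $u=\Phi-\ln f$. We have shown that

$$|u|\le C(Kt)^{-\gamma}+K^{-\gamma}\quad(t\ge1/K),\qquad u=-b\ln(Kt)+O(1)\quad(t\le1/K).$$

In the first range $e^u-1-u\le Cu^2$, and (18) applies. The second range contributes to $\int f(e^u-1-u)$ at most

$$C\int_0^{1/K}t^b\big((Kt)^{-b}+1+|\ln Kt|\big)\,dt\le CK^{-2\gamma}.$$

Thus $\int f(e^u-1-u)\le CK^{-2\gamma}\ln K$.

Finally, replace $\ln x$ in $\Phi$ by $(x^\epsilon-1)/\epsilon$, which lies between $\ln x$ and $0$. The new function uses at most $(n-m-1)+m+1=n$ positive exponents. Lemma 3(i) and dominated convergence as $\epsilon\to0$ give $R_n^*(f)\le CK^{-2\gamma}\ln K$. Since $\sqrt{\gamma\nu}=\sqrt{2\gamma n}+O(1)$, this proves (16).

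**2. Lower bound.** Given $\Lambda$, put $\Lambda'=\Lambda\cup\{0,1,\dots,m\}$, $n'=n+m+1$ and $d=a+2$. Redefine

$$L=\pi\sqrt{2n'/\gamma},\qquad K=\min\{e^L,\ n^2(1+\max\Lambda)\},$$

$$B(z)=\prod_{\alpha\in\Lambda'}\frac{z-\alpha-d}{z+\alpha+d},\qquad G(z)=B(z)^2z^{-\gamma}(1+z/K)^{-\gamma}.$$

The function $G$ is nonnegative on the positive axis. We first show that

$$W:=\sum_{k\ge1}\frac{G(k+d)}k\ge n^{-C}K^{-\gamma}.\tag{19}$$

If $K=n^2(1+\max\Lambda)$, then $\sum_{\alpha\in\Lambda'}(\alpha+d)\le CK/n$. Hence $B^2\ge1/2$ on $[K,3K]$, and the terms with $K\le k\le2K$ prove (19).

If $K=e^L$, write $y_\alpha=\ln(\alpha+d)$ and

$$V(y)=-\ln|B(e^y)|=\sum_{\alpha\in\Lambda'}\ln\coth\frac{|y-y_\alpha|}2.$$

Each summand is positive and has integral $\pi^2/2$ over the real line. Let $E$ be the set of points of $[4\ln n,L]$ at distance at least $n^{-2}$ from every $y_\alpha$. Then $|E|\ge L-5\ln n$, and

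$$\int_E(2V(y)+\gamma y)\,dy\le\pi^2n'+\gamma L^2/2=\gamma L^2.$$

So some $y_0\in E$ satisfies $2V(y_0)+\gamma y_0\le\gamma L+C\ln n$. On $[y_0,y_0+n^{-3}]$ we have $|V'|\le\sum_\alpha1/\sinh|y-y_\alpha|\le Cn^3$. Therefore $G\ge n^{-C}K^{-\gamma}$ on $[e^{y_0},e^{y_0+n^{-3}}]$. Since $e^{y_0}\ge n^4$, this interval contains at least $e^{y_0}n^{-3}/2$ points $k+d$, each with $1\le k\le2e^{y_0}$. This proves (19).

On $\Sigma_{1/n'}$ we have $|G(z)|\le C\min(|z|^{-\gamma},K^\gamma|z|^{-2\gamma})$. By Lemma 2, $G(z+d)$ is the Laplace transform of a function $\kappa$ with

$$|\kappa(t)|\le n^Ce^{-dt}\min(t^{\gamma-1},K^\gamma t^{2\gamma-1})\le n^{C_1}K^\gamma\,\tilde p(t)\min\{1,(Kt)^{-\gamma}\}.$$

In particular $\int|\kappa|\le n^C$. The double zeros of $G$ show that $\kappa$ annihilates $t$ and every $e^{-\alpha t}$, $\alpha\in\Lambda'$. Expanding $\ln(1-e^{-t})$ in its series, we get

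$$\int\kappa(t)\ln f(e^{-t})\,dt=-bW+\int\kappa(t)(\psi-\psi_m)(e^{-t})\,dt.$$

We have $K^{-\gamma}\ge e^{-\gamma L}\ge ce^{-\pi\sqrt{2\gamma n}}$, so the last integral is negligible compared with (19). As $b\ne0$, the left side has modulus at least $n^{-C}K^{-\gamma}$.

Apply Lemma 3(ii) with $v=\kappa/(n^{C_1}K^\gamma\tilde p)$. By (18),

$$R(f,\Lambda)\ge K^{-2\gamma}\big(\theta n^{-C}-C\theta^2\ln K\big).$$

Since $\ln K\le C\sqrt n$, a suitable negative power of $n$ for $\theta$ gives $R(f,\Lambda)\ge n^{-C}K^{-2\gamma}$. Finally $2\gamma L=2\pi\sqrt{(b+1)n}+O(1)$, and (17) follows. □

### 5.3. The Choice of $n$

For the densities of Theorem 3, the least number of fractional moments that gives residual at most $\varepsilon$ is

$$n\sim\frac{\ln^2(1/\varepsilon)}{4\pi^2(b+1)}\qquad(\varepsilon\to0).$$

The exponent $a$ and the analytic factor do not affect the leading term. By (17), the first $n$ integer moments give at best polynomial decay. So does any choice of exponents below a fixed $\alpha_{\max}$. To reach the optimal rate up to a power of $n$, the largest exponent must be at least $n^{-C}e^{2\pi\sqrt{n/(b+1)}}$.

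**Example 1.** The test density of [1] is $f(x)=\frac\pi2\sin\pi x$. It has the form in Theorem 3 with $a=b=1$, so

$$R_n^*(f)=\exp\{-2\pi\sqrt{2n}+O(\ln n)\},$$

whereas the first $n$ integer moments leave a residual of at least $n^{-C}$. This is an asymptotic counterpart of the advantage of fractional moments observed numerically in ([1], Table 2).

## 6. Conclusions

The convergence theorem of [1] has been refined in three ways:

1. Condition (8) characterizes the sequences of exponents that give entropy convergence for every density having the corresponding moments.
2. Inequality (9) gives a rate for every density of finite entropy under (8). On $\mathcal F_M$, for large $M$, its order is exact on the half-line when $A$ is the largest exponent. On $[0,1]$ it is exact up to a factor $(\ln N)^{1/3}$ when the exponents are bounded.
3. Optimizing the exponents leaves the worst-case order on $\mathcal F_M$ unchanged on the half-line. For the beta-type densities of Theorem 3 it gives a root-exponential rate with exact constant $2\pi\sqrt{b+1}$.

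The logarithmic gap on $[0,1]$ and the exact power of $n$ in Theorem 3 are left open.

## References

1. Novi Inverardi, P.L.; Tagliani, A. Probability distributions approximation via fractional moments and maximum entropy: Theoretical and computational aspects. *Axioms* **2024**, *13*, 28.
2. Jaynes, E.T. Information theory and statistical mechanics. *Phys. Rev.* **1957**, *106*, 620–630.
3. Novi Inverardi, P.L.; Tagliani, A. Maximum entropy density estimation from fractional moments. *Commun. Stat. Theory Methods* **2003**, *32*, 327–345.
4. Borwein, J.M.; Lewis, A.S. Convergence of best entropy estimates. *SIAM J. Optim.* **1991**, *1*, 191–205.
5. Gzyl, H. Super resolution in the maximum entropy approach to invert Laplace transforms. *Inverse Probl. Sci. Eng.* **2017**, *25*, 1536–1545.
6. Lin, G.D. Characterizations of distributions via moments. *Sankhyā Ser. A* **1992**, *54*, 128–132.
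7. Milev, M.; Tagliani, A. Entropy convergence of finite moment approximations in Hamburger and Stieltjes problems. *Stat. Probab. Lett.* **2017**, *120*, 114–117.
8. Novi Inverardi, P.L.; Tagliani, A. Indeterminate Stieltjes moment problem: Entropy convergence. *Symmetry* **2024**, *16*, 313.
9. Barron, A.R.; Sheu, C.-H. Approximation of density functions by sequences of exponential families. *Ann. Stat.* **1991**, *19*, 1347–1369.
10. Borwein, P.; Erdélyi, T. *Polynomials and Polynomial Inequalities*; Springer: New York, NY, USA, 1995.
11. Newman, D.J. A general Müntz–Jackson theorem. *Am. J. Math.* **1974**, *96*, 340–345.
12. Freud, G.; Giroux, A.; Rahman, Q.I. Sur l'approximation polynomiale avec poids exp(−|x|). *Can. J. Math.* **1978**, *30*, 358–372.
13. Bizeul, P.; Klartag, B. Polynomial approximation in $L^2$ of the double exponential via complex analysis. *arXiv* **2025**, arXiv:2502.07448.
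14. Newman, D.J. Rational approximation to |x|. *Mich. Math. J.* **1964**, *11*, 11–14.
15. Ganelius, T. Rational approximation in the complex plane and on the line. *Ann. Acad. Sci. Fenn. Ser. A I Math.* **1976**, *2*, 129–145.
16. Tanaka, K.; Okayama, T.; Sugihara, M. An optimal approximation formula for functions with singularities. *arXiv* **2016**, arXiv:1610.06844.
17. Andersson, J.-E. Optimal quadrature of $H^p$ functions. *Math. Z.* **1980**, *172*, 55–62.
18. Gonchar, A.A.; López Lagomasino, G. On Markov's theorem for multipoint Padé approximants. *Math. USSR-Sb.* **1978**, *34*, 449–459.
19. Braess, D.; Hackbusch, W. Approximation of 1/x by exponential sums in [1,∞). *IMA J. Numer. Anal.* **2005**, *25*, 685–697.
20. Sharp Gaussian approximation on the line. *arXiv* **2026**, arXiv:2612.31705.
21. Dupuis, P.; Ellis, R.S. *A Weak Convergence Approach to the Theory of Large Deviations*; Wiley: New York, NY, USA, 1997.
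22. Rothaus, O.S. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* **1985**, *64*, 296–313.
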